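# The System of Two Resolvents with Vanishing Parameters and the Failure of the Variational Sum and the Trotter Formula in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems of mixed equilibrium problems are systems of two resolvents. We study such systems as the parameters tend to zero, for maximal monotone operators on a Euclidean space whose domains meet. We first determine exactly which sets of operators occur as limit sets. Next, we prescribe the closures of the two domains and a set of common points, and we find the necessary and sufficient condition under which the variational sum is always maximal and the Trotter product of resolvents always converges. When this condition fails, every method that depends continuously on the operators and computes the resolvent of their sum wherever it exists must diverge for some data. Finally, for each $m$, we give an explicit $m$-cyclically monotone operator in the plane whose variational sum with the normal cone of a line is not maximal, and for which the Trotter products diverge. This answers the maximality question for the variational sum of Attouch, Baillon, and Théra in the negative, already in dimension two.

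## 1. Introduction

Let $H$ be a real Hilbert space, and identify a set-valued operator on $H$ with its graph. An operator $A$ is said to be *$m$-cyclically monotone* if
$$\sum_{i=1}^m\langle x_i^*,x_i-x_{i+1}\rangle\ge 0\quad\text{for all }(x_1,x_1^*),\dots,(x_m,x_m^*)\in A,\tag{1.1}$$
where $x_{m+1}=x_1$. It is *monotone* if this holds for $m=2$, and *maximal monotone* if, in addition, it has no proper monotone extension. For a maximal monotone $A$ with domain $D(A)$, we write $J_A=(I+A)^{-1}$, $A_\lambda=(I-J_{\lambda A})/\lambda$ for $\lambda>0$, and $A_0=A$. The semigroup generated by $-A$ on $\overline{D(A)}$ is denoted by $e^{-tA}$.

Let $F_1,F_2$ be equilibrium bifunctions [1] on a closed convex set $C$, let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\lambda,\mu>0$. The system of mixed equilibrium problems asks for $x,y\in C$ such that
$$\begin{cases}F_1(x,z)+\varphi(z)-\varphi(x)+\frac1\lambda\langle x-y,z-x\rangle\ge0,&\forall z\in C,\\[2pt] F_2(y,z)+\varphi(z)-\varphi(y)+\frac1\mu\langle y-x,z-y\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.2}$$
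In 2009, Moudafi [2] treated the case $\lambda=\mu$, $\varphi=0$. Plubtieng and Sombut [3] introduced (1.2), and Wangkeeree and Boonman [4] approximated solutions that are also fixed by two quasi-nonexpansive mappings. These works rest on rewriting (1.2) as
$$x=J_{\lambda A}y,\qquad y=J_{\mu B}x\tag{1.3}$$
with maximal monotone $A$ and $B$. For general operators and a fixed parameter, (1.3) was analyzed by Bauschke, Combettes, and Reich [5].

The solutions of (1.3) depend on the parameters, and for $\lambda=\mu$ the system is a penalized form of $0\in Ax+Bx$. It is therefore natural to ask which problem it solves as the parameters vanish. To make the solution unique, fix $f\in H$ and replace $A$ by $A+I-f$. This gives
$$f\in x_\lambda+Ax_\lambda+\frac{x_\lambda-y_\lambda}{\lambda},\qquad 0\in By_\lambda+\frac{y_\lambda-x_\lambda}{\lambda},\tag{1.4}$$
that is, $x_\lambda=J_{A+B_\lambda}f$ and $y_\lambda=J_{\lambda B}x_\lambda$. By the work of Brezis, Crandall, and Pazy [6], $x_\lambda$ converges to the solution of $f\in x+Ax+Bx$ if there is one. In 1994, to cover the remaining cases, Attouch, Baillon, and Théra [7] defined the *variational sum* as the lower limit of graphs
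$$A+_vB=\liminf\,(A_\lambda+B_\mu)\qquad(\lambda,\mu\ge0,\ 0<\lambda+\mu\to0).\tag{1.5}$$
It is maximal monotone when the closure of $A+B$ is maximal, and also for any two subdifferentials whose domains meet. García and Lassonde [8] record its maximality in general as an open question.

On the other hand, iterating (1.3) with small parameters leads to the Trotter product
$$\big(J_{(t/n)A}\,J_{(t/n)B}\big)^n x.\tag{1.6}$$
Brezis and Pazy [9] proved its convergence on $\overline{D(A)\cap D(B)}$ when the closure of $A+B$ is maximal. In 1978, Kato and Masuda [10] removed this qualification for subdifferentials, that is, for maximal monotone operators satisfying (1.1) for every $m$. Passty [11] proved ergodic convergence for variable parameters when $A+B$ is maximal and has a zero. The classical counterexamples to product formulas [12–14] use linear operators in infinite-dimensional spaces.

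In this paper, motivated by [4, 7, 10], we settle these questions in $\mathbb R^d$ for operators with $D(A)\cap D(B)\ne\emptyset$. We first show that the solutions of (1.4) obey a Lipschitz condition in a hyperbolic metric, and we classify the limit sets of $A+B_\lambda$ (Theorem 3.4). In particular, the products (1.6) of a single pair can approach, along subsequences, every contraction semigroup on a hyperplane that fixes the origin. Next, we obtain the exact qualification condition in terms of the closures of the domains and a set of common points (Theorem 3.7). Finally, we apply these results to continuous splitting methods, and we give explicit counterexamples for $m$-cyclically monotone operators, convex-concave functions, and Passty's iteration.

In the finite-dimensional case of (1.2), both domains have closure $C$, and the qualification condition holds. Our negative results concern (1.3) when the two domains only touch.

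## 2. Preliminaries

From now on, $H=\mathbb R^d$, and $\mathcal M$ is the set of maximal monotone operators on $H$. For a closed convex set $C$, we denote by $\operatorname{ri}C$, $P_C$, and $N_C$ its relative interior, projection, and normal cone operator. When $H=E\times\mathbb R$, we put $L=E\times\{0\}$. For $B=N_L$, we then have $J_{\lambda B}=P_L$ and $B_\lambda(x,v)=(0,v/\lambda)$.

Two nonempty convex sets with disjoint relative interiors can be separated *properly*, that is, by a hyperplane that does not contain both of them [15, Theorem 11.3].

**Lemma 2.1** (see [16, 17]). *The following hold.*

1. *The map $A\mapsto J_A$ is a bijection from $\mathcal M$ onto the convex set of firmly nonexpansive mappings of $H$, and $D(A)=J_A(H)$.*
2. *Every nonempty monotone $G$ has an extension in $\mathcal M$ whose domain lies in the closed convex hull of $D(G)$. The same holds with ranges in place of domains.*
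3. *If $A\in\mathcal M$ has bounded range, then $D(A)=H$. If $A,B\in\mathcal M$ and $D(A)=H$, then $A+B\in\mathcal M$.*
4. *For $A\in\mathcal M$, the set $\overline{D(A)}$ is convex and $\operatorname{ri}\overline{D(A)}\subset D(A)$.*

We give $\mathcal M$ the metrizable topology of pointwise convergence of the resolvents $J_A$. By the Arzelà–Ascoli theorem, a subset of $\mathcal M$ on which $J_A0$ is bounded is relatively compact.

**Lemma 2.2** (see [17, Chapter 12]). *In $\mathcal M$, we have $M_k\to M$ if and only if every point of $M$ is a limit of points of $M_k$. In that case, every such limit belongs to $M$, and $J_{\gamma M_k}\to J_{\gamma M}$ pointwise for all $\gamma>0$.*

**Lemma 2.3** (see [9]). *Let $M\in\mathcal M$, $t>0$, and $n_1<n_2<\cdots$. Let $T_k:H\to H$ be nonexpansive, with $(n_k/t)(I-T_k)\to M$. Then $T_k^{n_k}x\to e^{-tM}x$ for all $x\in\overline{D(M)}$.*

This result is usually stated for a family $T(\rho)$, $\rho>0$. The form above follows by taking $T(t/n_k)=T_k$, and $T(\rho)=J_{\rho M}$ for all other $\rho$.

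Uniqueness results of the next type go back to Qi [18]. We include a proof.

**Lemma 2.4.** *Let $C$ be nonempty, closed, and convex, and let $G$ be monotone with $\overline{D(G)}=C$. Then $G$ has exactly one extension in $\mathcal M$ with domain contained in $C$.*

*Proof.* Existence follows from Lemma 2.1. Let $M,M'$ be two such extensions. Take $(x,x^*)\in M$ and $(y,y^*)\in M'$, with midpoint $(w,w^*)$. For $(z,z^*)\in G$, averaging the two monotonicity inequalities gives
$$0\le\langle z-w,z^*-w^*\rangle+\tfrac14\langle x-y,x^*-y^*\rangle.\tag{2.1}$$
Choose finitely many $(c_j,c_j^*)\in G$ such that the $c_j$ span the affine hull of $C$. For $0<\delta<1/2$, density provides $(z,z^*)\in G$ with $z=(1-\delta)w+\delta c$, where $c=\sum\theta_jc_j$ is a convex combination. Then
$$\langle z-w,z^*-w^*\rangle=\frac{\delta}{1-\delta}\sum_j\theta_j\langle c_j-z,z^*-w^*\rangle\le\frac{\delta}{1-\delta}\sum_j\theta_j\langle c_j-z,c_j^*-w^*\rangle.$$
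The right side tends to zero with $\delta$. By (2.1), $M\cup M'$ is monotone, and hence $M=M'$. □

## 3. Main Results

In this section, we describe the solutions of (1.4), classify the limits of the system, and determine when the limit must be unique.

For $\lambda,\mu\ge0$, call $(x,a,b)$ a *solution for* $(\lambda,\mu,f)$ if
$$a\in A(x-\lambda a),\qquad b\in B(x-\mu b),\qquad x+a+b=f.$$
If $\lambda+\mu>0$, a solution exists and $x=J_{A_\lambda+B_\mu}f$. If $(x',a',b')$ is a solution for $(\lambda',\mu',f')$, then adding the monotonicity inequalities for $A$ and $B$ gives
$$\|x-x'\|^2+\langle a-a',\lambda a-\lambda'a'\rangle+\langle b-b',\mu b-\mu'b'\rangle\le\langle f-f',x-x'\rangle.\tag{3.1}$$
We also use the identity
$$-\big(\sqrt\lambda\,r-\sqrt\mu\,r'\big)\Big(\frac r{\sqrt\lambda}-\frac{r'}{\sqrt\mu}\Big)=4rr'\sinh^2\Big(\frac14\log\frac\lambda\mu\Big)-(r-r')^2.\tag{3.2}$$

We begin with a characterization of the solution paths. Estimates such as (3.1) are classical [6]. What matters here is that they have a converse.

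**Lemma 3.1.** *For the solution of (1.4), put $\rho_\lambda=\|x_\lambda-y_\lambda\|/\sqrt\lambda$.*

*(i) For all $A,B\in\mathcal M$ and $\lambda,\mu>0$,*
$$\|x_\lambda-x_\mu\|^2+(\rho_\lambda-\rho_\mu)^2\le4\rho_\lambda\rho_\mu\sinh^2\Big(\frac14\log\frac\lambda\mu\Big).\tag{3.3}$$
*If $0\in A0\cap B0$, then also*
$$\|x_\lambda\|^2+\rho_\lambda^2\le\langle f,x_\lambda\rangle.\tag{3.4}$$

*(ii) Conversely, let $H=E\times\mathbb R$ and $g\in E$. Suppose that a curve $(\xi_\lambda,r_\lambda)\in E\times(0,\infty)$, $0<\lambda\le1$, satisfies (3.3) and (3.4), with $g$ in place of $f$. Then there exists $A\in\mathcal M$ with $0\in A0$ such that, for $B=N_L$ and $f=(g,0)$,*
$$\|x_\lambda-(\xi_\lambda,0)\|\le2\sqrt\lambda\,r_\lambda,\qquad|\rho_\lambda-r_\lambda|\le\sqrt\lambda\,r_\lambda.$$

*Proof.* (i) Apply (3.1) to $(0,\lambda,f)$ and $(0,\mu,f)$. Here $\|b\|=\rho_\lambda/\sqrt\lambda$, $\|b'\|=\rho_\mu/\sqrt\mu$, and
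$$\langle b-b',\lambda b-\mu b'\rangle\ge(\|b\|-\|b'\|)(\lambda\|b\|-\mu\|b'\|).$$
Thus (3.2) gives (3.3). Taking all primed quantities equal to zero gives (3.4).

(ii) By (3.2)–(3.4), the points
$$\big((\xi_\lambda,\sqrt\lambda\,r_\lambda),\ (g-\xi_\lambda,-r_\lambda/\sqrt\lambda)\big),\qquad0<\lambda\le1,$$
together with $(0,0)$, form a monotone set. Let $A$ be a maximal extension. The point $x'=(\xi_\lambda,\sqrt\lambda r_\lambda)$ solves (1.4) for $f'=(g,\sqrt\lambda r_\lambda)$, with $b'=(0,r_\lambda/\sqrt\lambda)$. By (3.1),
$$\|x_\lambda-x'\|^2+(\rho_\lambda-r_\lambda)^2\le\sqrt\lambda\,r_\lambda\|x_\lambda-x'\|,$$
which gives both estimates. □

Unless $\rho_\lambda$ vanishes identically, (3.3) says precisely that $\log\lambda\mapsto(x_\lambda,\rho_\lambda)$ is $\frac12$-Lipschitz for the hyperbolic metric of the half-space $H\times(0,\infty)$. Closed curves are therefore allowed, and this is the source of nonconvergence.

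Let $\Lambda(A,B)$ denote the set of cluster points of $A+B_\lambda$ in $\mathcal M$ as $\lambda\downarrow0$.

**Lemma 3.2.** *Let $A,B\in\mathcal M$ with $D(A)\cap D(B)\ne\emptyset$, and put $C_0=\overline{D(A)}\cap\overline{D(B)}$.*

*(i) $\Lambda(A,B)$ is nonempty, compact, and connected. Each of its members contains $A+B$ and has domain contained in $C_0$.*

*(ii) $A+_vB$ is maximal monotone if and only if $\Lambda(A,B)$ is a singleton, and then $\Lambda(A,B)=\{A+_vB\}$.*

*(iii) For each $M\in\Lambda(A,B)$ and $t>0$, a subsequence of (1.6) converges to $e^{-tM}x$ for all $x\in\overline{D(M)}$. If $\Lambda(A,B)=\{M\}$, the whole sequence does.*

*(iv) If $D(A)\cap D(B)$ is dense in $C_0$, then $\Lambda(A,B)=\{M\}$ with $\overline{D(M)}=C_0$. This applies, in particular, if $\operatorname{ri}\overline{D(A)}\cap\operatorname{ri}\overline{D(B)}\ne\emptyset$.*

*Proof.* Take $x^0\in D(A)\cap D(B)$, $a^0\in Ax^0$, $b^0\in Bx^0$, and put $f^0=x^0+a^0+b^0$. By (3.1) and Young's inequality, every solution for $(\lambda,\mu,f)$ satisfies
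$$\|x-x^0\|^2+\lambda\|a\|^2+\mu\|b\|^2\le\|f-f^0\|^2+\lambda\|a^0\|^2+\mu\|b^0\|^2.\tag{3.5}$$
Fix $f$, and let $0<\nu=\lambda+\mu\le1$. Since $a+b=f-x$, we obtain
$$\|x\|+\|a+b\|=O(1),\qquad\|a\|+\|b\|=O(\nu^{-1/2}).\tag{3.6}$$

(i) By (3.6), $x_\lambda$ and $\rho_\lambda$ are bounded on $(0,1]$. Hence, by (3.3), the path $\lambda\mapsto A+B_\lambda$ is continuous and relatively compact there. Its cluster set is a decreasing intersection of nonempty compact connected sets, so it has the same properties. Taking $f=f^0$ in (3.5) shows that each cluster point contains $A+B$. The assertion on domains follows from $x_\lambda\in D(A)$, $y_\lambda\in D(B)$, and $x_\lambda-y_\lambda\to0$.

(ii) Let $(x',a',b')$ be a solution for $(0,\nu,f)$. By (3.6),
$$\langle a-a',\lambda a\rangle=\langle b-b',\lambda b\rangle+O(\sqrt\nu).$$
Thus (3.1) gives $\|x-x'\|^2+\nu\|b-b'\|^2=O(\sqrt\nu)$, and so
$$J_{A_\lambda+B_\mu}f-J_{A+B_{\lambda+\mu}}f\longrightarrow0.\tag{3.7}$$
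If $\Lambda(A,B)=\{M\}$, then $A_\lambda+B_\mu\to M$, and $A+_vB=M$. Conversely, $A+_vB$ is contained in every member of $\Lambda(A,B)$. If it is maximal, it equals each of them.

(iii) Let $A+B_{\lambda_k}\to M$ with $\lambda_k\to0$, and put $n_k=\lceil t/\lambda_k\rceil$. We may assume that $n_k$ increases strictly. By (3.3), we may replace $\lambda_k$ by $t/n_k$. If $\Lambda(A,B)=\{M\}$, we simply take $n_k=k$.

Let $(x_k,a_k,b_k)$ be a solution for $(\lambda_k,0,f)$. By (3.6) and (3.7), $u_k=x_k+\lambda_kb_k\to J_Mf$. For $T_k=J_{\lambda_kA}J_{\lambda_kB}$, we have $T_ku_k=x_k-\lambda_ka_k$, and hence
$$\lambda_k^{-1}(I-T_k)u_k=f-x_k\longrightarrow f-J_Mf.$$
Since $f$ is arbitrary, Lemmas 2.2 and 2.3 apply.

(iv) Apply Lemma 2.4 to $G=A+B$, and use (i). If the relative interiors meet, their intersection is dense in $C_0$, and it lies in $D(A)\cap D(B)$ by Lemma 2.1. □

The next lemma stores a slowly varying family of operators in a single operator, using one additional dimension.

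**Lemma 3.3.** *Let $\varepsilon:[0,\infty)\to(0,\infty)$ be such that $\log\varepsilon$ is $\frac16$-Lipschitz. For $\tau\ge0$, let $M_\tau:E\to E$ satisfy $M_\tau0=0$ and*
$$\langle M_\tau x-M_\tau y,x-y\rangle\ge3\varepsilon(\tau)^2\|x-y\|^2,\qquad\|M_\tau x-M_\sigma x\|\le\frac{\|x\|}2\Big|\int_\sigma^\tau\varepsilon^2\Big|.\tag{3.8}$$
*Then there is a maximal monotone $A$ on $E\times\mathbb R$ such that, for all $x\in E$, $\tau\ge0$, and $\lambda=e^{-2\tau}$,*
$$\big(M_\tau x,\,-\varepsilon(\tau)\|x\|/\sqrt\lambda\big)\in A\big(x,\,\sqrt\lambda\,\varepsilon(\tau)\|x\|\big).\tag{3.9}$$

*Proof.* It suffices to show that the points in (3.9) form a monotone set. Consider those given by $(x,\tau)$ and $(y,\sigma)$, where $\|y\|\le\|x\|$. Put
$$\alpha=\varepsilon(\tau),\quad\beta=\varepsilon(\sigma),\quad h=|\tau-\sigma|,\quad Z=\alpha\beta\|y\|^2\sinh^2(h/2).$$
By (3.2), we must prove that
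$$\langle M_\tau x-M_\sigma y,x-y\rangle+4\alpha\beta\|x\|\|y\|\sinh^2(h/2)-(\alpha\|x\|-\beta\|y\|)^2\ge0.\tag{3.10}$$
The middle term is at least $4Z$. Since
$$(\alpha-\beta)^2\le4\alpha\beta\sinh^2(h/12)\le\tfrac19\alpha\beta\sinh^2(h/2),$$
we have
$$(\alpha\|x\|-\beta\|y\|)^2\le2\alpha^2\|x-y\|^2+\tfrac29Z.$$
Between $\sigma$ and $\tau$, we have $\varepsilon^2\le\alpha\beta e^{h/6}$. Moreover, $\beta\le\alpha e^{h/6}$ and $\sinh(h/2)\ge\frac h4e^{h/4}$. Therefore,
$$\begin{aligned}\langle M_\tau x-M_\sigma y,x-y\rangle&\ge3\alpha^2\|x-y\|^2-\tfrac12\alpha\beta he^{h/6}\|y\|\|x-y\|\\&\ge2\alpha^2\|x-y\|^2-\tfrac1{16}\beta^2h^2e^{h/3}\|y\|^2\\&\ge2\alpha^2\|x-y\|^2-Z.\end{aligned}$$
These three estimates give (3.10). □

**Theorem 3.4.** *For a set $\mathcal K\subset\mathcal M$, the following are equivalent:*

*(i) $\mathcal K=\Lambda(A,B)$ for some $A,B\in\mathcal M$ with $D(A)\cap D(B)\ne\emptyset$;*

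*(ii) $\mathcal K$ is a singleton, or $\mathcal K$ is a nonempty compact connected set whose members share a point of their graphs and have their domains in one hyperplane.*

*In the latter case of (ii), $B$ can be taken to be the normal cone operator of that hyperplane.*

*Proof.* Assume (i). If the relative interiors of $\overline{D(A)}$ and $\overline{D(B)}$ meet, then $\mathcal K$ is a singleton by Lemma 3.2(iv). Otherwise, a separating hyperplane contains $\overline{D(A)}\cap\overline{D(B)}$, and Lemma 3.2(i) gives (ii).

Assume (ii). A singleton $\{M\}$ is obtained from $A=M$ and $B=0$. In the other case, after translating the graphs and choosing coordinates, we may suppose that the common point is $(0,0)$ and the hyperplane is $L=E\times\{0\}$.

By maximality, the values of an operator in $\mathcal M$ with domain in $L$ are invariant under addition of $\{0\}\times\mathbb R$. Such an operator is thus of the form $\widehat K(x,0)=Kx\times\mathbb R$, where $K$ is maximal monotone on $E$. Since $J_{\widehat K}(x,v)=(J_Kx,0)$, the set $\mathcal K'=\{K:\widehat K\in\mathcal K\}$ is compact and connected.

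First, we construct a path with cluster set $\mathcal K'$. For each $k$, there is a finite chain in $\mathcal K'$ that starts at any given point, has steps of size at most $1/k$, and is $1/k$-dense. Concatenating such chains gives a sequence $\{K_j\}$ with cluster set $\mathcal K'$ and with $J_{K_{j+1}}-J_{K_j}\to0$ pointwise. Put
$$Q_j=(1-1/j)J_{K_j}+(1/j)I,$$
and define $Q_s$ for real $s\ge1$ by linear interpolation.

For $s,s'\in[j,j+1]$, the mapping $Q_s$ is firmly nonexpansive, fixes $0$, and is $1/(j+1)$-strongly monotone. It therefore has a $(j+1)$-Lipschitz inverse on $E$. Moreover, $\|Q_su-Q_{s'}u\|\le2|s-s'|\|u\|$. Hence $W_s=Q_s^{-1}-I$ is monotone, $W_s0=0$, and
$$\|W_sx-W_{s'}x\|\le2(j+1)^2|s-s'|\,\|x\|.\tag{3.11}$$

Next, we slow this path down. Let $\varepsilon(\tau)^2=1/(\tau+12)$. Define a continuous function $s(\tau)$ by $s(0)=1$ and
$$\frac{ds}{d\tau}=\frac{\varepsilon(\tau)^2}{8(j+1)^2}\quad\text{while }j<s<j+1.$$
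Since $\int_0^\infty\varepsilon^2=\infty$, we have $s(\tau)\to\infty$. Put $M_\tau=W_{s(\tau)}+3\varepsilon(\tau)^2I$. Then (3.8) follows from (3.11) and $|(3\varepsilon^2)'|\le\varepsilon^2/4$. Also,
$$\|J_{M_\tau}g-Q_{s(\tau)}g\|\le3\varepsilon(\tau)^2\|g\|,$$
so the cluster set of $M_\tau$ as $\tau\to\infty$ is $\mathcal K'$.

Finally, take $A$ from Lemma 3.3 and $B=N_L$. Then $0\in A0\cap B0$, and (3.9) gives
$$(M_\tau x,0)\in(A+B_\lambda)\big(x,\sqrt\lambda\,\varepsilon(\tau)\|x\|\big),\qquad\lambda=e^{-2\tau}.\tag{3.12}$$
Suppose that $M_\tau\to K$ and $A+B_\lambda\to M$ along a sequence $\tau\to\infty$. By (3.12) and Lemma 2.2, $M$ contains $((x,0),(x^*,0))$ whenever $x^*\in Kx$. Since $D(M)\subset L$, it follows that $M\supset\widehat K$, and so $M=\widehat K$. Both families are relatively compact, and therefore $\Lambda(A,B)=\mathcal K$. □

Take for $\mathcal K$ the set of all $M\in\mathcal M$ with $0\in M0$ and $D(M)\subset L$. It is compact, and its resolvents form a convex set. Theorem 3.4 and Lemma 3.2(iii) then give a universal pair.

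**Corollary 3.5.** *There exists $A\in\mathcal M$ with $0\in A0$ and the following property. For every $M\in\mathcal M$ with $0\in M0$ and $D(M)\subset L$, and every $t>0$, a subsequence of $(J_{(t/n)A}P_L)^n$ converges to $e^{-tM}$ pointwise on $\overline{D(M)}$.*

We now turn to arbitrary domains. The following lemma combines a perturbation at the boundary with the classical category argument for the condensation of singularities.

**Lemma 3.6.** *Let $C_1,C_2$ be closed convex sets with $0\in C_0=C_1\cap C_2$. Suppose that $\langle e,\cdot\rangle$ is nonpositive on $C_2$, and nonnegative but not identically zero on $C_1$. Let $\emptyset\ne S\subset C_0$ with $r=\operatorname{dist}(0,S)>0$. Put*
$$\Gamma=\{(s,rs/\|s\|):s\in S\},\qquad P=\{p\in C_0:\|p\|\le r\},$$
$$\mathcal X=\{A\in\mathcal M:\Gamma\subset A,\ \overline{D(A)}=C_1\},$$
$$\mathcal X_p=\{A\in\mathcal X:D(A)=C_1,\ -p\in(A+N_{C_2})(\theta p)\text{ for all }\theta\in[0,1]\}.$$
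*Then $\mathcal X$ is a nonempty Baire space. Suppose that $\Psi_n:\mathcal X\to H$ are continuous and that $\Psi_n(A)\to p$ whenever $p\in P$ and $A\in\mathcal X_p$. Then, for all $A$ in a dense $G_\delta$ subset of $\mathcal X$, every point of $P$ is a cluster point of $\{\Psi_n(A)\}$.*

*Proof.* The operator $r\partial\|\cdot\|+N_{C_1}$ belongs to $\mathcal X$. The set
$$\mathcal Y=\{A\in\mathcal M:\Gamma\subset A,\ D(A)\subset C_1\}$$
is compact. For each open $U\subset H$, the condition $J_A(H)\cap U\ne\emptyset$ is open in $A$. Thus $\mathcal X$ is a $G_\delta$ subset of $\mathcal Y$, and hence a Baire space.

We claim that $\mathcal X_p$ is dense in $\mathcal X$ for each $p\in P$. Note that $\langle e,\cdot\rangle$ vanishes on $C_0$ and is positive on $\operatorname{ri}C_1$. Given $A\in\mathcal X$, choose $(z_j,z_j^*)\in A$ with $z_j\in\operatorname{ri}C_1$ and $\{z_j\}$ dense in $C_1$. For $R_k>0$, consider
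$$G_k=\Gamma\cup\{(z_j,z_j^*):j\le k\}\cup\{(\theta p,-p-R_ke):0\le\theta\le1\}.$$
The first two parts lie in $A$, and the third has a constant second component. For $s\in S$ and $\hat s=s/\|s\|$, the inequalities $\|p\|\le r\le\|s\|$ give
$$\begin{aligned}\langle s-\theta p,\,r\hat s+p+R_ke\rangle&=r\|s\|+(\|s\|-\theta r)\langle\hat s,p\rangle-\theta\|p\|^2\\&\ge r\|s\|-(\|s\|-\theta r)r-\theta r^2=0.\end{aligned}$$
Moreover,
$$\langle z_j-\theta p,\,z_j^*+p+R_ke\rangle=\langle z_j-\theta p,z_j^*+p\rangle+R_k\langle e,z_j\rangle,$$
which is nonnegative for all $j\le k$ and $\theta\in[0,1]$ if $R_k$ is large enough. For such $R_k$, the set $G_k$ is monotone and has bounded range.

By Lemma 2.1, $G_k$ has a maximal monotone extension with domain $H$. Adding $N_{C_1}$ to it gives $A^{(k)}\in\mathcal M$ with $G_k\subset A^{(k)}$ and $D(A^{(k)})=C_1$. Since $R_ke\in N_{C_2}(\theta p)$, we have $A^{(k)}\in\mathcal X_p$. Every cluster point of $\{A^{(k)}\}$ in $\mathcal Y$ contains all the points $(z_j,z_j^*)$, so it equals $A$ by Lemma 2.4. Thus $A^{(k)}\to A$, and the claim is proved.

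Consequently, each set
$$\bigcup_{n\ge k}\{A\in\mathcal X:\|\Psi_n(A)-p\|<1/k\}$$
is open and dense. It remains to intersect these sets over all $k$ and all $p$ in a countable dense subset of $P$. □

**Theorem 3.7.** *Let $C_1,C_2\subset\mathbb R^d$ be closed and convex, and let $\emptyset\ne S\subset C_1\cap C_2$. Let $\mathcal P$ be the class of pairs $A,B\in\mathcal M$ such that*
$$\overline{D(A)}=C_1,\qquad\overline{D(B)}=C_2,\qquad S\subset D(A)\cap D(B).$$
*Then the following are equivalent:*

*(i) $\operatorname{ri}C_1\cap\operatorname{ri}C_2\ne\emptyset$, or $S$ is dense in $C_1\cap C_2$;*

*(ii) $A+_vB$ is maximal monotone for every $(A,B)\in\mathcal P$;*

*(iii) the solution $x_\lambda$ of (1.4) converges as $\lambda\downarrow0$ for every $(A,B)\in\mathcal P$ and $f\in H$;*

*(iv) the product (1.6) converges for every $(A,B)\in\mathcal P$, $t>0$, and $x\in C_1\cap C_2$.*

*In that case, the limits in (iii) and (iv) are $J_Mf$ and $e^{-tM}x$, where $M=A+_vB$.*

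*Proof.* By Lemma 3.2, (ii) and (iii) are equivalent, and (i) implies (ii)–(iv) with the stated limits.

Suppose that (i) fails. After a translation, $0\in(C_1\cap C_2)\setminus\overline S$. Proper separation gives the hypotheses of Lemma 3.6, possibly with $C_1$ and $C_2$ exchanged. Assume first that no exchange is needed. Put $B=N_{C_2}$, so that $(A,B)\in\mathcal P$ for all $A\in\mathcal X$, and consider
$$\Psi_n(A)=J_{A+B_{1/n}}0,\qquad\Psi_n'(A)=(J_{A/n}J_{B/n})^n0.$$
By Lemma 2.2, $\Psi'_n$ depends continuously on both operators. So does $\Psi_n$, because $x_\lambda$ is the fixed point of the $1/(1+\lambda)$-contraction
$$x\longmapsto J_{\frac\lambda{1+\lambda}A}\Big(\frac{\lambda f+J_{\lambda B}x}{1+\lambda}\Big).\tag{3.13}$$

Let $p\in P$ and $A\in\mathcal X_p$. Then $D(A)\cap D(B)=C_1\cap C_2$, so Lemma 3.2 gives $\Lambda(A,B)=\{M\}$ with $M\supset A+B$. Since $-p\in M(\theta p)$ for $0\le\theta\le1$, we have $J_M0=p$ and $e^{-\theta M}0=\theta p$. Thus $\Psi_n(A)\to p$ and $\Psi'_n(A)\to p$.

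By Lemma 3.6, there is $A\in\mathcal X$ for which both sequences cluster at every point of $P$. The set $P$ contains a nondegenerate segment, because $C_1\cap C_2$ is convex and contains $0$ and $S$. Hence (iii) and (iv) fail. If the sets were exchanged, the same argument applies with $A=N_{C_1}$ fixed and $B$ varying. □

For semialgebraic data, no qualification is needed beyond a common point.

**Corollary 3.8.** *Let $A,B\in\mathcal M$ have semialgebraic graphs, with $D(A)\cap D(B)\ne\emptyset$. Then $M=A+_vB$ is maximal monotone, and (1.6) converges to $e^{-tM}x$ for all $t>0$ and $x\in\overline{D(M)}$.*

*Proof.* For each $f$, the curve $\lambda\mapsto x_\lambda$ is semialgebraic, and it is bounded on $(0,1]$ by (3.6). Its coordinates are therefore monotone near $0$ [19], so it converges. Now apply Lemma 3.2. □

## 4. Applications

In this section, we first show that the divergence in Theorem 3.7 cannot be removed by passing to another continuous algorithm. We then give explicit examples concerning the theorems of Kato and Masuda and of Passty.

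*Definition 4.1.* A *continuous method* is a sequence of mappings $\Phi_n:\mathcal M\times\mathcal M\times H\to H$ such that

(B1) each $\Phi_n(A,B,f)$ is continuous in $A$ and in $B$;

(B2) $\Phi_n(A,B,f)\to x$ whenever $f\in x+Ax+Bx$.

*Remark 4.2.* By Lemma 2.2, (B1) holds for every scheme built from finitely many resolvents with prescribed parameters and from continuous operations. The following are continuous methods:

1. the shadow sequence of the Douglas–Rachford algorithm [20] for $A+I-f$ and $B$, with a fixed starting point;
2. the Dykstra-like algorithm of Bauschke and Combettes [21];
3. the sequence $x_{1/n}$ from (1.4), by (3.5) and (3.13).

**Theorem 4.3.** *In the setting of Theorem 3.7, there exists a continuous method that converges for all $(A,B)\in\mathcal P$ and all $f\in H$ if and only if condition (i) holds.*

*Proof.* Under (i), take $\Phi_n=x_{1/n}$. Otherwise, let $\{\Phi_n\}$ be any continuous method, and normalize as in the proof of Theorem 3.7. Translating the data and exchanging the operators preserve (B1) and (B2). For $A\in\mathcal X_p$, we have $0\in p+Ap+N_{C_2}p$. Hence Lemma 3.6 applies to $\Psi_n(A)=\Phi_n(A,N_{C_2},0)$, and this sequence diverges for some $A\in\mathcal X$. □

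Taking $C_1=\mathbb R\times[0,\infty)$, $C_2=L=\mathbb R\times\{0\}$, and $S=\{(1,0)\}$ in this argument gives the following result.

**Corollary 4.4.** *For every countable family of continuous methods on $\mathbb R^2$, there exists $A\in\mathcal M$ with $D(A)\cap L\ne\emptyset$ such that, for each method in the family, $\{\Phi_n(A,N_L,0)\}$ clusters at every point of $[-1,1]\times\{0\}$.*

By (B2), such data admit no classical solution. The corollary says that these methods do not select a generalized solution either. For subdifferentials whose domains meet, $x_{1/n}$ always does [7]. The next theorem shows that no finite order of cyclic monotonicity can replace the subdifferential hypothesis in [7] or [10].

**Theorem 4.5.** *Let $m\ge2$, $0<c\le1/(200m^3)$, and $\omega(v)=1+c\sin\log v$. Define an operator on $\mathbb R^2$ by*
$$A(x,v)=\Big(\omega(v)x,\,-\frac{cx^2}v\Big)\quad(v>0),\qquad A(0,0)=\{0\}\times(-\infty,0],\tag{4.1}$$
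*with empty values elsewhere, and let $B=N_L$, where $L=\mathbb R\times\{0\}$. Then:*

*(i) $A$ is maximal monotone and $m$-cyclically monotone, and $0\in A0\cap B0$;*

*(ii) $A+_vB$ is not maximal monotone;*

*(iii) for $0<t\le1/3$, neither $(J_{(t/n)A}P_L)^n(1,0)$ nor $(e^{-(t/n)A}P_L)^n(1,0)$ converges.*

*Proof.* (i) The part of the graph with $v>0$ is dense in $A$. It therefore suffices to verify (1.1) for a cycle $(x_i,v_i)$ with all $v_i>0$. Put
$$u_i=\log\frac{v_{i+1}}{v_i},\quad U=\max_iu_i,\quad X=\max_i|x_i|,\quad\Delta=\Big(\sum_i(x_i-x_{i+1})^2\Big)^{1/2}.$$
The sum in (1.1) equals
$$\Sigma=\sum_i\omega(v_i)x_i(x_i-x_{i+1})+c\sum_ix_i^2(e^{u_i}-1).$$
We have $\sum x_i(x_i-x_{i+1})=\Delta^2/2$ and $X-|x_j|\le\sum|x_i-x_{i+1}|\le\sqrt m\,\Delta$.

If some $|x_j|\le X/2$, then $X\le2\sqrt m\,\Delta$, and
$$\Sigma\ge\tfrac12\Delta^2-c\sqrt m\,X\Delta-cmX^2\ge\big(\tfrac12-2cm-4cm^2\big)\Delta^2\ge0.$$

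Suppose instead that all $|x_j|>X/2$. Since $\sum u_i=0$, we have $U\ge0$, $\sum|u_i|\le2mU$, and $|\omega(v_i)-\omega(v_1)|\le cmU$. The first sum in $\Sigma$ is thus at least $\frac14\Delta^2-cm^{3/2}XU\Delta$. Also,
$$\sum_ix_i^2(e^{u_i}-1)=\sum_ix_i^2(e^{u_i}-1-u_i)+\sum_i(x_i^2-X^2)u_i\ge\tfrac18X^2U^2-4m^{3/2}XU\Delta.$$
Hence
$$\Sigma\ge\tfrac14\Delta^2-5cm^{3/2}XU\Delta+\tfrac c8X^2U^2\ge0,$$
because $25c^2m^3\le c/8$.

For maximality, we solve $(p,q)\in(I+A)(x,v)$. If $p=0$, take $(x,v)=(0,\max\{q,0\})$. If $p\ne0$, put $x=p/(1+\omega(v))$. The continuous function $v\mapsto v-cx^2/v$ has limits $-\infty$ and $+\infty$ at the ends of $(0,\infty)$, so it takes the value $q$.

(ii) For $x\ne0$ and $\lambda=v^2/(cx^2)$, we have $(A+B_\lambda)(x,v)=(\omega(v)x,0)$. Let $v\to0$ along $\sin\log v=\pm1$. If $\Lambda(A,B)=\{M\}$, then $((1\pm c)x,0)\in M(x,0)$ for both signs and all $x\ne0$. Taking the plus sign at $x=1$ and the minus sign at $x$ slightly larger than $1$ contradicts monotonicity. Now apply Lemma 3.2(ii).

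(iii) Put $\lambda=t/n$, and let $\xi_n$ be the first coordinate of the product under consideration. A resolvent step sends $(\xi,0)$, $\xi>0$, to $(x,v)$, where
$$x=\frac{\xi}{1+\lambda\omega(v)},\qquad v=\sqrt{c\lambda}\,x.$$
Since $0<\omega<2$, all first coordinates lie in $[e^{-2t},1]$. Therefore,
$$\Big|-\frac{\log\xi_n}t-1-c\sin\Big(\frac12\log(c\lambda)\Big)\Big|\le2tc+O(1/n).$$
The sine has cluster points $\pm1$, so $\{\xi_n\}$ diverges.

The semigroup orbit starting at $(\xi,0)$, $\xi>0$, satisfies
$$x(\sigma)=\xi\exp\Big(-\int_0^\sigma\omega(v)\Big),\qquad v(\sigma)^2=2c\int_0^\sigma x^2.$$
This follows by solving the differential equation from $(\xi,v_0)$ and letting $v_0\downarrow0$. Again, $x\in[e^{-2t},1]$ throughout the product. Hence $|\log v(\sigma)-\frac12\log(2c\sigma)|\le2t$ in every step, and $-t^{-1}\log\xi_n$ differs by at most $2tc$ from
$$1+c\int_0^1\sin\Big(\frac12\log(2c\lambda u)\Big)du=1+c\operatorname{Im}\frac{(2c\lambda)^{i/2}}{1+i/2}.$$
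This expression has cluster points $1\pm2c/\sqrt5$. Since $2t<2/\sqrt5$, the sequence $\{\xi_n\}$ diverges. □

The dimension is the smallest possible. On the line, two intersecting closed intervals either have a common relative interior point or meet in a single point, so Lemma 3.2(iv) applies.

Maximality also fails for min-max problems.

**Theorem 4.6.** *On $V=\mathbb R\times(0,\infty)^2$, let*
$$\mathcal L(x,v,w)=\frac{x^2\psi(w)}{\sqrt v},\qquad\psi(w)=\sqrt w\,\Big(1+\frac15\sin\log w\Big).$$
*Then $\mathcal L$ is convex in $(x,v)$ and concave in $w$. Let $A$ be the maximal monotone extension of $(\partial_x\mathcal L,\partial_v\mathcal L,-\partial_w\mathcal L)$ with domain in $\overline V$, and let $B$ be the normal cone operator of the $x$-axis. Then $0\in A0\cap B0$, but $A+_vB$ is not maximal monotone.*

*Proof.* The function $x^2/\sqrt v$ is convex, $\psi>0$, and $\psi''(w)=-\frac14w^{-3/2}(1+\sin\log w)\le0$. The stated vector field is therefore monotone, and Lemma 2.4 defines $A$. The field vanishes where $x=0$, so $0\in A0$ by closedness of the graph.

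Let $x\ne0$, $\sin\log w=\pm1$, and $\kappa=1\pm\frac15$. Then
$$\Big(2\kappa x,\,-\frac{\kappa x^2}{2w},\,-\frac{\kappa x^2}{2w}\Big)\in A(x,w,w).$$
Thus $(2\kappa x,0,0)\in(A+B_\lambda)(x,w,w)$ for $\lambda=2w^2/(\kappa x^2)$. Letting $w\to0$ with either sign, we conclude as in Theorem 4.5(ii). □

Finally, consider the alternating scheme with variable parameters and its weighted means,
$$z_{n+1}=J_{\lambda_nA}J_{\lambda_nB}z_n,\qquad\bar z_n=\frac{\sum_{k\le n}\lambda_kz_k}{\sum_{k\le n}\lambda_k}.\tag{4.2}$$
Passty [11] proved that $\{\bar z_n\}$ converges if $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and $A+B$ is maximal monotone with a zero. Without maximality, convergence can fail even when $A$ and $B$ have a common zero.

**Theorem 4.7.** *There exist $A,B\in\mathcal M$ on $\mathbb R^3$, with $B=N_L$ for a plane $L$ and $0\in A0\cap B0$, such that the following holds. For $\lambda_n=1/n$ and every $z_1\in L\setminus\{0\}$, the cluster sets of both $\{z_n\}$ and $\{\bar z_n\}$ are circles of positive radius.*

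*Proof.* Let $E=\mathbb C$ and $\varepsilon(\tau)=1/(\tau+24)$. Let $M_\tau$ be multiplication by $3\varepsilon(\tau)^2+i\varepsilon(\tau)/4$. The derivative of this number has modulus at most $6\varepsilon^3+\varepsilon^2/4\le\varepsilon^2/2$, so Lemma 3.3 provides $A$. By (3.9),
$$J_{\lambda A}(x,0)=\big(y,\sqrt\lambda\,\varepsilon(\tau)|y|\big),\qquad y=\frac x{1+\lambda M_\tau},\quad\lambda=e^{-2\tau}.$$
Write $z_n=(\zeta_n,v_n)$ and $\ell_n=\log n+48$. Then $v_n\to0$, and
$$\log\frac{\zeta_{n+1}}{\zeta_n}=-\frac i{2n\ell_n}+O\Big(\frac1{n\ell_n^2}\Big).$$
The error terms are summable, and $\sum_{k<n}(k\ell_k)^{-1}-\log\ell_n$ converges. Hence $\zeta_n=(\gamma+o(1))\ell_n^{-i/2}$ for some $\gamma\ne0$. Comparison with an integral now gives
$$\frac{\sum_{k\le n}\zeta_k/k}{\sum_{k\le n}1/k}=\Big(\frac\gamma{1-i/2}+o(1)\Big)\ell_n^{-i/2}.$$
Since $\log\ell_n\to\infty$ with increments tending to zero, the cluster set of $\{\ell_n^{-i/2}\}$ is the unit circle. This proves the assertion. □
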